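\documentclass[11pt,oneside]{amsart}
\title[Separation capacity from one Gaussian inequality]{Separation capacity of linear reservoirs from a single Gaussian inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{abstract}
Boutaib showed that the expected separation of time series by a random linear reservoir is governed by a generalised matrix of moments, and analysed the spectrum of this matrix for symmetric and for i.i.d.\ Gaussian connectivity matrices, in the regimes of large dimension and of long time horizon. We give a short and self-contained proof of these theorems. The two models are treated together, and the four combinatorial lemmas of the original argument are replaced by two short computations based on the elementary $L^2$ bound for the gradient of a Gaussian polynomial.

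The proof also answers a question left open by Boutaib: in the i.i.d.\ case too, the largest eigenvalue dominates the spectrum as the time horizon $T$ grows. In both models, the share of the remaining eigenvalues is of exact order $1/T$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Linear reservoirs and their separation capacity}
In reservoir computing, a time series drives a recurrent network with random weights, and only a readout of the resulting state is trained. Inputs must therefore be kept apart by the random network itself. For a linear reservoir with connectivity matrix $W\in\Rbb^{N\times N}$ and pre-processing vector $u=(1,\ldots,1)^\top$, the state associated with a scalar input $\xbf=(x_t)_{0\leq t\leq T}$ is
\[
f(\xbf,W)=\sum_{t=0}^T x_{T-t}W^tu.
\]
Boutaib \cite{Bou} studies the separation achieved by this map through the \emph{generalised matrix of moments} and its \emph{dominance ratio},
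\begin{equation}\label{eq:B}
B_{T,N}=\Big(\Ebb\big[(W^ku)^\top W^lu\big]\Big)_{0\leq k,l\leq T},
\qquad
r_{T,N}=\frac{\lambda_{\max}(B_{T,N})}{\tr(B_{T,N})}.
\end{equation}
A ratio close to $1$ means that one direction in the space of inputs carries almost all of the expected separation.

The main result of \cite{Bou} comes in two parts. The first (Theorem~1 there) reduces expected separation to the spectrum of $B_{T,N}$; it amounts to expanding a square. The second, where all the difficulty lies, describes this spectrum for symmetric and for i.i.d.\ Gaussian matrices, as $N\to\infty$ (Theorems~15 and~22) and as $T\to\infty$ (Theorems~19 and~25). We prove all five statements in full. Our simplification concerns the last four.

\subsection{Existing approaches and their limitations}
Each of these four theorems has its own combinatorial lemma in \cite{Bou}. For large $N$, the entries of $B_{T,N}$ are expanded over walks on graphs, which are then classified as in the moment proof of Wigner's theorem (\cite[Chapter~2]{AGZ}), once for each model. For large $T$, walks are lengthened along their most frequently used edge. This gives $r_{T,N}\to1$ in the symmetric case, but only lower bounds in the i.i.d.\ case, where convergence to $1$ and its rate are listed as open problems.

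A second approach to large $N$ is to import the limit from random matrix theory. For instance, Malacarne, Ceni and Gallicchio \cite{MCG} obtain the corresponding trace moments of an i.i.d.\ reservoir from its convergence to a circular element. The work is then contained in the quoted limit theorem.

A third approach is exact computation. For \emph{complex} i.i.d.\ Gaussian entries, Seleznova \cite{Sel} evaluates $\Ebb\tr((W^t)^*W^t)$ using Wick's formula and a count of cycles of permutations (see also \cite{SD}). Her formula shows that the ratio of consecutive moments diverges in that model. For real entries it yields a lower bound on each moment, which does not by itself control these ratios.

\subsection{Contributions and organisation of the paper}
We never expand $W^tu$ into monomials. We regard it as a polynomial of degree $t$ in Gaussian variables, and use that the $L^2$ norm of its gradient is at most $\sqrt t$ times its own. For large $N$, this shows that multiplication by $W$ acts, after rescaling and up to an error $O(1/N)$, as a shift in the i.i.d.\ case, and as a shift plus its adjoint in the symmetric case. For large $T$, it suffices to add that the derivative of $W^t$ in the direction of the identity matrix is $tW^{t-1}$. No limit theorem for random matrices, concentration inequality, or enumeration of graphs or pairings is needed.

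The tools themselves are not new. The gradient bound is the classical $L^2$ Bernstein--Markov inequality for the Gaussian measure (see \cite{EI}). That large matrices of bosonic creation operators behave like free creation operators is known from Shlyakhtenko \cite{Shl} and from large $N$ physics (e.g.\ \cite{HS}). Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} recently used creation and annihilation operators, realised on polynomials as below, to bound norms of Gaussian matrices. The reduction of a sum of raising and lowering operators to a Jacobi matrix is the method of quantum decomposition (\cite{HO}). Our treatment of large $N$ is an elementary instance of these ideas. We have not seen the argument for large $T$ elsewhere.

\textbf{Section~\ref{sec:Notations}} fixes the notation and proves the gradient bound. In \textbf{Section~\ref{sec:Main}}, we recall the spectral reduction (Theorem~\ref{thm:Gram}), and then treat large reservoirs (Theorem~\ref{thm:N}) and long time series (Theorem~\ref{thm:T}), each time for both models at once. \textbf{Section~\ref{sec:Open}} lists some remaining questions.

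\section{Notations and preliminary remarks}\label{sec:Notations}
Throughout, $N,T\geq1$, $\|\cdot\|_2$ is the Euclidean norm, and $x\simeq y$ means that $x/y\to1$ in the limit under consideration. Except in Theorem~\ref{thm:Gram}, we take $W=\sigma G$, where $\sigma>0$ and $G$ is an $N\times N$ matrix of standard real Gaussian variables, of one of the following two types.
\begin{itemize}
\item \emph{The symmetric case}: $G=G^\top$, and the entries $(G_{ij})_{i\leq j}$ are independent. We set $\tau=1$.
\item \emph{The i.i.d.\ case}: all the entries of $G$ are independent. We set $\tau=0$.
\end{itemize}

Let $(g_a)$ be the family of independent entries, $\partial_a$ the derivative with respect to $g_a$, and $\partial_a^*=g_a-\partial_a$. For polynomials $p,q$ in these variables, Gaussian integration by parts and the product rule give
\[
\Ebb[(\partial_ap)\,q]=\Ebb[p\,(\partial_a^*q)],
\qquad
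\partial_a\partial_b^*=\partial_b^*\partial_a+\delta_{ab}.
\]
We write $\partial_{ij}$ for the derivative with respect to the variable in position $(i,j)$, so that $\partial_{ij}=\partial_{ji}$ in the symmetric case. In both cases, the second identity reads
\begin{equation}\label{eq:CCR}
\partial_{ij}\partial_{kl}^*=\partial_{kl}^*\partial_{ij}+\Ebb[G_{ij}G_{kl}].
\end{equation}

Let $\Pcal_n$ be the space of $\Rbb^N$-valued polynomials in $(g_a)$ of degree at most $n$, with inner product $\langle v,w\rangle=\Ebb[v^\top w]$ and associated norm $\|\cdot\|$. Derivatives act coordinatewise. The following lemma is the Bernstein--Markov inequality mentioned above.

\begin{lemma}\label{lem:BM}
For $v\in\Pcal_n$, one has $\sum_a\|\partial_av\|^2\leq n\|v\|^2$. In particular,
\begin{equation}\label{eq:BM}
\sum_{i}\|\partial_{ii}v\|^2\leq n\|v\|^2
\qquad\text{and}\qquad
\sum_{i,j}\|\partial_{ij}v\|^2\leq 2n\|v\|^2.
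\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_a\|\partial_av\|^2=\langle v,Lv\rangle$, where $L=\sum_a\partial_a^*\partial_a=\sum_a(g_a\partial_a-\partial_a^2)$ is self-adjoint on $\Pcal_n$. Up to terms of lower degree, $L$ multiplies each monomial by its degree. It is therefore triangular in the monomial basis, and its eigenvalues are at most $n$. The bounds \eqref{eq:BM} follow because the diagonal entries of $G$ are distinct variables, and no variable occupies more than two positions.
\end{proof}

\section{Expected separation}\label{sec:Main}

\subsection{Generalities}
For completeness, we begin with the spectral reduction. The proof is that of \cite{Bou}, in vector notation.

\begin{theorem}[{\cite[Theorem~1]{Bou}}]\label{thm:Gram}
Let $W$ be any random $N\times N$ matrix for which the expectations in \eqref{eq:B} are finite. Then $B_{T,N}$ is symmetric and positive semi-definite and, for all time series $\xbf,\ybf\in\Rbb^{T+1}$,
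\[
\lambda_{\min}(B_{T,N})\|\xbf-\ybf\|_2^2\leq\Ebb\|f(\xbf,W)-f(\ybf,W)\|_2^2\leq\lambda_{\max}(B_{T,N})\|\xbf-\ybf\|_2^2.
\]
\end{theorem}

\begin{proof}
$B_{T,N}$ is the Gram matrix of $u,Wu,\ldots,W^Tu$ in $L^2$. With $a_t=x_{T-t}-y_{T-t}$, the middle term is $\Ebb\|\sum_ta_tW^tu\|_2^2=a^\top B_{T,N}a$.
\end{proof}

Let $b_t=B_{T,N}(t,t)=\|W^tu\|^2$, which does not depend on $T$. As for any positive semi-definite matrix,
\begin{equation}\label{eq:sandwich}
\max_{0\leq t\leq T}b_t\leq\lambda_{\max}(B_{T,N})\leq\tr(B_{T,N})=\sum_{t=0}^Tb_t.
\end{equation}
Hence, if one diagonal entry is asymptotically equivalent to the trace, then so is $\lambda_{\max}(B_{T,N})$, and $r_{T,N}\to1$.

\subsection{The case of large reservoirs}
Let $X=G/\sqrt N$. Since $G_{ij}=\partial_{ij}^*+\partial_{ij}$, multiplication by $X$ splits as $X=C+A$, where the operators $C$ and $A$, and the adjoint $C^*$ of $C$, are given by
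\[
(Cv)_i=\frac1{\sqrt N}\sum_j\partial_{ij}^*v_j,
\qquad
(Av)_i=\frac1{\sqrt N}\sum_j\partial_{ij}v_j,
\qquad
(C^*v)_i=\frac1{\sqrt N}\sum_j\partial_{ji}v_j.
\]
The operator $C$ raises the degree by at most one, while $A$ and $C^*$ lower it and vanish on constants.

\begin{lemma}\label{lem:shift}
For all $v\in\Pcal_n$,
\[
\|C^*Cv-v\|\leq\frac{2n}{N}\|v\|,
\qquad
\|ACv-\tau v\|\leq\frac{2n+1}{N}\|v\|,
\qquad
\|Xv\|\leq2\sqrt{2n+1}\,\|v\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:CCR}, we have $C^*Cv=\Ebb[X^\top X]\,v+R$ and $ACv=\Ebb[X^2]\,v+R'$, where $R,R'\in\Pcal_n$ are given by
\[
R_i=\frac1N\sum_{j,k}\partial_{jk}^*\partial_{ji}v_k,
\qquad
R'_i=\frac1N\sum_{j,k}\partial_{jk}^*\partial_{ij}v_k.
\]
For $w\in\Pcal_n$, the Cauchy--Schwarz inequality and \eqref{eq:BM} yield
\[
\langle w,R\rangle=\frac1N\sum_{i,j,k}\Ebb[(\partial_{jk}w_i)(\partial_{ji}v_k)]\leq\frac{2n}{N}\|w\|\,\|v\|.
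\]
Taking $w=R$ gives $\|R\|\leq\frac{2n}{N}\|v\|$, and the same argument applies to $R'$. Now $\Ebb[X^\top X]=I$ in both cases, while $\Ebb[X^2]$ equals $I$ in the symmetric case and $I/N$ in the i.i.d.\ case. This proves the first two bounds. The first one implies $\|Cv\|^2\leq(2n+1)\|v\|^2$. By Cauchy--Schwarz and \eqref{eq:BM} again, $\|Av\|^2\leq\sum_{i,j}\Ebb(\partial_{ij}v_j)^2\leq2n\|v\|^2$. The third bound follows.
\end{proof}

To describe the limit, let $(\varepsilon_k)_{k\geq0}$ be the canonical basis of $\ell^2$, set $\varepsilon_{-1}=0$, and define
\[
J\varepsilon_k=\varepsilon_{k+1}+\tau\varepsilon_{k-1},
\qquad
M(k,l)=\langle J^k\varepsilon_0,J^l\varepsilon_0\rangle_{\ell^2},
\qquad
M_T(\rho)=\big(\rho^{k+l}M(k,l)\big)_{0\leq k,l\leq T}.
\]
\begin{itemize}
\item In the symmetric case, $J$ is self-adjoint. Hence $M(k,l)=\langle\varepsilon_0,J^{k+l}\varepsilon_0\rangle_{\ell^2}$ counts the non-negative paths from $0$ to $0$ with $k+l$ steps $\pm1$. It vanishes if $k+l$ is odd and, by the reflection principle, equals $\binom{2m}{m}-\binom{2m}{m+1}=\frac1{m+1}\binom{2m}{m}$ if $k+l=2m$. Thus $M_T(\rho)$ is the Hankel matrix $A_{\mathrm{sc}}(\rho,T)$ of semi-circle moments appearing in \cite{Bou}.
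\item In the i.i.d.\ case, $J^k\varepsilon_0=\varepsilon_k$. Thus $M(k,l)=\delta_{kl}$ and $M_T(\rho)=\mathrm{diag}(1,\rho^2,\ldots,\rho^{2T})$.
\end{itemize}

\begin{theorem}[{\cite[Theorems~15 and~22]{Bou}}]\label{thm:N}
Fix $T\geq1$, $\rho>0$ and $\alpha\in\Rbb$, and let $\sigma=\rho N^{-\alpha}$. In both the symmetric and the i.i.d.\ case, the following holds as $N\to\infty$.
\begin{itemize}
\item If $\alpha=\frac12$, then
\[
\frac{\lambda_{\max}(B_{T,N})}{N}\to\lambda_{\max}(M_T(\rho)),
\quad
\frac{\lambda_{\min}(B_{T,N})}{N}\to\lambda_{\min}(M_T(\rho)),
\quad
r_{T,N}\to\frac{\lambda_{\max}(M_T(\rho))}{\tr(M_T(\rho))}.
\]
\item If $\alpha<\frac12$, then $\lambda_{\max}(B_{T,N})\simeq M(T,T)\,\rho^{2T}N^{1+2T(\frac12-\alpha)}$ and $r_{T,N}\to1$.
\item If $\alpha>\frac12$, then $\lambda_{\max}(B_{T,N})\simeq N$ and $r_{T,N}\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi_0=u/\sqrt N$, $\varphi_k=C^k\varphi_0\in\Pcal_k$ and $\varphi_{-1}=0$. Below, $0\leq k,l\leq T$, and $O(1/N)$ denotes a number, or a polynomial in $\Pcal_T$, whose norm is at most $1/N$ times a constant depending only on $T$.

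By Lemma~\ref{lem:shift}, $\langle\varphi_k,\varphi_l\rangle=\langle\varphi_{k-1},\varphi_{l-1}\rangle+O(1/N)$ and $A\varphi_k=\tau\varphi_{k-1}+O(1/N)$ for $k,l\geq1$. Since $\|\varphi_0\|=1$ and $C^*\varphi_0=A\varphi_0=0$, we get, for all $k,l$,
\begin{equation}\label{eq:ladder}
\langle\varphi_k,\varphi_l\rangle=\delta_{kl}+O(1/N),
\qquad
X\varphi_k=\varphi_{k+1}+\tau\varphi_{k-1}+O(1/N).
\end{equation}
So $X$ acts on $(\varphi_k)$ as $J$ acts on $(\varepsilon_k)$, up to $O(1/N)$. By the last bound of Lemma~\ref{lem:shift}, errors keep their order when multiplied by $X$. Induction on $l$ therefore gives
\[
X^l\varphi_0=\sum_{k=0}^l(J^l\varepsilon_0)_k\,\varphi_k+O(1/N),
\]
with an error in $\Pcal_l$. Put $s=\sigma\sqrt N=\rho N^{\frac12-\alpha}$, so that $W^lu=\sqrt N s^lX^l\varphi_0$. Taking inner products and using \eqref{eq:ladder}, we obtain
\begin{equation}\label{eq:entries}
B_{T,N}(k,l)=Ns^{k+l}\big(M(k,l)+O(1/N)\big).
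\end{equation}

If $\alpha=\frac12$, then $B_{T,N}/N\to M_T(\rho)$, and the eigenvalues converge. If $\alpha<\frac12$, then $s\to\infty$ and $\tr(B_{T,N})\simeq b_T\simeq Ns^{2T}M(T,T)$. If $\alpha>\frac12$, then $s\to0$ and $\tr(B_{T,N})\simeq b_0=N$. In the last two cases, \eqref{eq:sandwich} concludes the proof.
\end{proof}

\subsection{The case of long time series}
We now fix $N$ and $\sigma$, and compare consecutive diagonal entries. The first inequality below is enough for all the asymptotic statements. The second is due to Boutaib in the i.i.d.\ case (\cite[Lemma~24]{Bou}), and we prove it using the same idea of positivity.

\begin{lemma}\label{lem:growth}
In both cases and for all $t\geq1$, one has $b_t\geq\dfrac{\sigma^2t}{N}\,b_{t-1}$ and $b_t\geq\sigma^2N\,b_{t-1}$.
\end{lemma}

\begin{proof}
Let $D=\sum_i\partial_{ii}$. Since $DW=\sigma I$, the product rule gives $D(W^tu)=\sigma tW^{t-1}u$. As $W^tu\in\Pcal_t$, the Cauchy--Schwarz inequality and \eqref{eq:BM} yield
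\[
\sigma^2t^2\,b_{t-1}=\|D(W^tu)\|^2\leq N\sum_i\|\partial_{ii}(W^tu)\|^2\leq Nt\,b_t.
\]
This is the first inequality.

For the second, note that the coordinates of $v=W^{t-1}u$ have non-negative coefficients, and that every monomial in $(g_a)$ has non-negative mean. Integrating by parts twice,
\[
\Ebb[G_{ij}G_{ik}v_jv_k]=\delta_{jk}\Ebb[v_j^2]+\Ebb[\partial_{ij}\partial_{ik}(v_jv_k)]\geq\delta_{jk}\Ebb[v_j^2].
\]
It remains to multiply by $\sigma^2$ and to sum over $i,j,k$.
\end{proof}

The next theorem contains Theorems~19 and~25 of \cite{Bou}, and extends the conclusion of the former to the i.i.d.\ case.

\begin{theorem}\label{thm:T}
Fix $N\geq1$ and $\sigma>0$. In both the symmetric and the i.i.d.\ case, we have the following.
\begin{enumerate}
\item For all $T\geq1$,
\begin{equation}\label{eq:rate}
1\geq r_{T,N}\geq\frac{b_T}{\tr(B_{T,N})}\geq1-\frac{eN}{\sigma^2T}.
\end{equation}
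In particular, $r_{T,N}\to1$ and $\lambda_{\max}(B_{T,N})\simeq B_{T,N}(T,T)$ as $T\to\infty$.
\item For all $T$, one has $r_{T,N}\geq1/P(T)$, where $P(T)=\min\big(T+1,\sum_{k=0}^T(\sigma^2N)^{-k}\big)$.
\item Let $K=\max(2,1+\sigma^2N)$. For all $T\geq\max(6,eNK/\sigma^2)$, one has $r_{T,N}\geq1/Q(T)$, where
\[
Q(T)=\min\Big(2,1+\frac1{\sigma^2N}\Big)\Big(1+\frac{N^2}{2\sigma^4(T-3)}+\frac{N^4T}{8\sigma^8(T-5)^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $q=eN/(\sigma^2T)$ and $1\leq k\leq T$. The geometric mean of the $k$ largest elements of $\{1,\ldots,T\}$ is at least $(T!)^{1/T}\geq T/e$. Iterating the first inequality of Lemma~\ref{lem:growth}, we get
\[
b_{T-k}\leq\frac{(N/\sigma^2)^k}{T(T-1)\cdots(T-k+1)}\,b_T\leq q^k\,b_T.
\]
If $q<1$, summing gives $\tr(B_{T,N})\leq b_T/(1-q)$, which is the last inequality in \eqref{eq:rate}. If $q\geq1$, that inequality is trivial. The other claims follow from \eqref{eq:sandwich}.

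(2) The second inequality of Lemma~\ref{lem:growth} gives $\tr(B_{T,N})\leq b_T\sum_{k=0}^T(\sigma^2N)^{-k}$, and we apply \eqref{eq:sandwich}. Moreover $r_{T,N}\geq1/(T+1)$, since there are $T+1$ eigenvalues.

(3) For such $T$, \eqref{eq:rate} gives $r_{T,N}\geq1-1/K=1/\min\big(2,1+\frac1{\sigma^2N}\big)\geq1/Q(T)$.
\end{proof}

\begin{remark}\label{rem:sharp}
The order $1/T$ in \eqref{eq:rate} is exact. Since $W$ and $-W$ have the same law, $B_{T,N}(T-1,T)=0$. By Cauchy's interlacing theorem applied to the last $2\times2$ principal block, the second largest eigenvalue of $B_{T,N}$ is then at least $\min(b_{T-1},b_T)$. The last bound of Lemma~\ref{lem:shift}, with $v=W^{T-1}u$, gives $b_T\leq8\sigma^2NT\,b_{T-1}$. As $\tr(B_{T,N})\simeq b_T$, we conclude that
\[
\frac1{8\sigma^2N}\leq\liminf_{T\to\infty}T(1-r_{T,N})\leq\limsup_{T\to\infty}T(1-r_{T,N})\leq\frac{eN}{\sigma^2}.
\]
\end{remark}

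\section{Concluding remarks and open questions}\label{sec:Open}
In the above proofs, the two models differ at a single point, namely the value of $\Ebb[X^2]$ in Lemma~\ref{lem:shift}. This value decides whether the limit for large reservoirs is semi-circular or diagonal. It plays no role in the long-time collapse, which therefore occurs for every dimension and scaling, with or without symmetry. Note also that the particular form of $u$ was only used for the second inequality of Lemma~\ref{lem:growth}. Theorem~\ref{thm:N} and the estimate \eqref{eq:rate} thus hold for any deterministic $u$ with $\|u\|_2^2=N$.

We have not determined the exact constant in Remark~\ref{rem:sharp}, and the joint limit in $N$ and $T$ is only partly covered. For $\sigma=N^{-1/2}$, \eqref{eq:rate} shows that $r_{T,N}\to1$ whenever $T/N^2\to\infty$. The formula of \cite{Sel} for complex entries suggests that $T/N\to\infty$ should be enough. It would be interesting to have an equally short proof of this for real i.i.d.\ reservoirs.

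\end{document}
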